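# Greedy Online Routing with Time Windows on Parallel Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online routing model of Harks, Heinz, Pfetsch, and Vredeveld, in which every demand occupies its route during a known time window and convex arc costs are integrated over time. If all windows coincide, the greedy algorithm SEQ routes splittable demands optimally on parallel arcs. For arbitrary windows and polynomial prices with nonnegative coefficients and degree at most $d$, its competitive ratio on parallel arcs was known to lie between $2-\frac12\sqrt3$ and $(d+1)^{d+1}$.

First, we show that this ratio is $d^{d/2}$ up to a factor $2^{O(d)}$. We construct instances with ratio $\Omega(d^{-1}(d/e)^{d/2})$. We also prove an upper bound of $O(d^2(64d)^{d/2})$, which extends to series-parallel networks whose two terminals are shared by all commodities.

Second, we consider unsplittable demands on identical parallel arcs, that is, load balancing on identical machines. The objective is the $\ell_p$-norm over machines and time, for an integer $p$. Without time windows the greedy algorithm is 2-competitive. With time windows we show that its competitive ratio is $(1+o(1))\ln p$ as $p\to\infty$.

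## 1. Introduction

Harks, Heinz, Pfetsch, and Vredeveld [10] introduced an online routing problem in which each commodity reserves bandwidth during a time window. The window is announced when the commodity is released, and the route cannot be changed later. Every arc has a load dependent price, and the total cost is accumulated over time. They analyzed the greedy algorithms SEQ and SEQ² for splittable demands, and U-SEQ and U-SEQ² for unsplittable demands. For polynomial prices of degree at most $d$ with nonnegative coefficients, SEQ has competitive ratio exactly $(d+1)^{d+1}$ in general networks.

This value is the same with and without time windows. The one place in [10] where windows are shown to matter is the network of two nodes joined by parallel arcs. There SEQ is optimal if all windows coincide [9], whereas two different windows can force a ratio of $2-\frac12\sqrt3\approx1.13$ [10, Theorem 4.19]. In their conclusions, the authors ask for a better understanding of this structural difference.

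We determine how large the difference is for large degree. On parallel arcs, time windows raise the ratio of SEQ from 1 to roughly the square root of its value in general networks. On identical machines, they raise the ratio of U-SEQ in the $\ell_p$-norm from a constant to about $\ln p$.

### 1.1. Related Work

The closest results are the two bounds of [10] just quoted. We know of no improvement of either for SEQ on parallel arcs. The matching lower bound for general networks comes from a construction of Farzad, Olver, and Vetta, and its commodities have different terminals; see [10, Section 4.5].

For $\ell_p$ load balancing of permanent jobs on unrelated machines, Awerbuch et al. [3] proved that the greedy algorithm is $O(p)$-competitive. Caragiannis [7] found the exact ratio $1/(2^{1/p}-1)$. Li, Li, and Nagarajan [12] extended the upper bound to network design with different exponents on different resources. For routing with time windows, the bound $O(p)$ is [10, Corollary 5.11].

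On identical machines with permanent jobs, the greedy ratio is below 2 for every $p$, as shown by Avidor, Azar, and Sgall [2]. Azar, Epstein, and Epstein [5] obtained constant bounds for temporary jobs of unknown duration. Their objective is the maximum over time of the norm, and their greedy rule looks only at current loads. Azar, Buchbinder, and Epshtein [4] study that objective on unrelated machines with predicted durations.

We borrow several ingredients. Our upper bounds start from the optimality conditions used in [10] and, as there, absorb an error term into the algorithm's own cost. Like [4], they use that the load of the commodities released so far can only decrease in the future. Lemma 2.1 is a counting argument familiar from online interval coloring [11]. Lemma 4.2 is a standard property of series-parallel networks; compare [6]. An offline solution that shifts each group of jobs by one machine class, as in Section 4.2, also appears in the classical lower bound for greedy on related machines [1].

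### 1.2. Our results

First, we prove that SEQ and SEQ² have competitive ratio $\Omega(d^{-1}(d/e)^{d/2})$ on parallel arcs (Theorem 4.3). Every price function in the construction is a constant plus one monomial, and the number of arcs depends on $d$. Theorem 4.1 shows that the exponent $d/2$ is correct, even for series-parallel networks with common terminals.

Second, we determine the ratio of U-SEQ and U-SEQ² on identical arcs in the $\ell_p$-norm, including the leading constant (Theorems 5.1 and 5.2). The lower bound needs only $\lceil\ln^2p\rceil$ arcs, and its commodities expire in the order in which they arrive.

**Table 1.** Lower bounds (LB) and upper bounds (UB) for the greedy algorithms on parallel arcs.

| | splittable, degree $d$ | unsplittable, identical arcs, $\ell_p$-norm |
|---|---|---|
| equal windows | $1$ [9] | at most $2$ [2] |
| arbitrary windows, known LB | $2-\frac12\sqrt3$ [10] | constant [2] |
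| arbitrary windows, known UB | $(d+1)^{d+1}$ [10] | $O(p)$ [10] |
| **new LB** | $\Omega(d^{-1}(d/e)^{d/2})$ | $\ln p-O(\ln\ln p)$ |
| **new UB** | $O(d^2(64d)^{d/2})$ | $\ln p+O(1)$ |

The new bounds concern the greedy algorithms only. They improve on the known ones for large $d$ and $p$.

## 2. Problem Description

We are given a directed network with arc set $A$, one source, and one sink. It is *series-parallel* if it arises from single arcs by series and parallel compositions. All networks in this paper are of this kind. A *static flow* is a source–sink flow $x\in\mathbb R_+^A$, and $|x|$ denotes its value.

Each arc has a price function $p_a$ from the class $\mathcal C_d$ of polynomials with nonnegative coefficients and degree at most $d$, where $d\ge1$. Its cost function $c_a(z)=\int_0^zp_a(u)\,du$ is convex and superadditive. For $z\ge0$ and $\gamma\ge1$,

$$p_a(\gamma z)\le\gamma^dp_a(z),\qquad c_a(\gamma z)\le\gamma^{d+1}c_a(z),\qquad z\,p_a(z)\le(d+1)\,c_a(z).\tag{1}$$

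Commodity $j$ has a demand $w_j>0$ and a window $I_j=[\tau_j,\tau_j+\ell_j)$ with $\tau_j\ge0$ and $\ell_j>0$. It must be assigned a static flow $f^{(j)}$ of value $w_j$. In the unsplittable variant, this flow uses a single path. The *load* of arc $a$ at time $t$ and the total cost are

$$f_a(t)=\sum_{j:\,t\in I_j}f_a^{(j)},\qquad C(f)=\sum_{a\in A}\int_0^\infty c_a(f_a(t))\,dt.$$

We write OPT for the least cost of an offline solution of the variant under consideration. The competitive ratio of an algorithm on a class of instances is the supremum of its cost divided by OPT.

Commodities arrive in rounds. Those of one round share their release time, and rounds arrive in order of nondecreasing release time. As in [10, Remark 2.2 and Theorem 4.19], consecutive rounds may have the same release time. Remark 5.3 shows that our lower bounds do not depend on this convention.

Let $D(t)=\sum_{j:\,t\in I_j}w_j$ be the total demand alive at time $t$, and let $\underline D_j=\min_{t\in I_j}D(t)$.

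**Lemma 2.1.** *For all $t$ and $y\ge0$, the commodities $j$ with $t\in I_j$ and $\underline D_j\le y$ have total demand at most $2y$.*

*Proof.* For each such commodity choose $t_j\in I_j$ with $D(t_j)\le y$. Those with $t_j\le t$ are all alive at the largest of their points $t_j$, so their total demand is at most $y$. Those with $t_j>t$ are all alive at the smallest of their points, and the same bound holds for them. □

## 3. Online Algorithms

SEQ routes each round so that the cost of all commodities released so far is minimal, given its earlier decisions. SEQ² first divides each round into rounds of one commodity and then applies SEQ. U-SEQ and U-SEQ² do the same with unsplittable flows.

Upper bounds for SEQ and U-SEQ therefore also hold for SEQ² and U-SEQ². Our lower bounds use one commodity per round, so that the two versions coincide.

### 3.1. Characterization of the Greedy Flows

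Let $f$ be the final solution of the algorithm. Let $f_a^j(t)$ be the load due to all rounds up to and including that of $j$, and let $\tilde f_a^j(t)$ be this load without commodity $j$. Both are at most $f_a(t)$. Both are *nonincreasing on $I_j$*, since the commodities involved are released no later than $\tau_j$. For fixed $t$, the vector $f^j(t)$ is a static flow. Its value is at most $D(t)$ and is also nonincreasing on $I_j$.

**Lemma 3.1.**

*(a) If $f$ is computed by SEQ, then for arbitrary static flows $u^j$ of value 1,*
$$C(f)\le\sum_jw_j\sum_au_a^j\int_{I_j}p_a(f_a^j(t))\,dt.$$

*(b) If $f$ is computed by U-SEQ on parallel arcs, then*
$$C(f)\le\sum_jw_j\min_a\int_{I_j}p_a(\tilde f_a^j(t)+w_j)\,dt.$$

*Proof.* (a) Prices are nondecreasing. So a round increases the cost by at most the sum, over its commodities $j$, of $\sum_af_a^{(j)}\int_{I_j}p_a(f_a^j)\,dt$. These integrals are the partial derivatives of the function that SEQ minimizes. By first-order optimality, replacing $f^{(j)}$ by $w_ju^j$ does not decrease the sum.

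(b) Add the commodities of a round one at a time. By convexity, the increase due to $j$ is at most what it would be if $j$ came last. This is $\int_{I_j}\big(c_a(\tilde f_a^j+w_j)-c_a(\tilde f_a^j)\big)dt$, where $a$ is the arc of $j$. The round is routed optimally, so $a$ minimizes this expression over all arcs. For every arc, the expression is at most $w_j\int_{I_j}p_a(\tilde f_a^j+w_j)\,dt$. □

For the lower bound on SEQ, we describe commodities by their marginal cost. Consider parallel arcs with nonconstant prices in $\mathcal C_d$ and current loads $f_a$. The *request* $(T,\lambda)$ is defined as follows. For each arc, let $z_a\ge0$ be the least number with

$$\int_0^Tp_a(f_a(t)+z_a)\,dt\ge\lambda.\tag{2}$$

Release one commodity with window $[0,T)$ and demand $\sum_az_a$. If this sum is zero, release nothing.

**Lemma 3.2.** *SEQ answers the request $(T,\lambda)$ by routing $z_a$ on every arc $a$.*

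*Proof.* The left side of (2) is the marginal cost on arc $a$. It equals $\lambda$ if $z_a>0$ and is at least $\lambda$ otherwise. Hence $z$ is optimal, and it is the only optimum by strict convexity. □

Thus the load of an arc under a sequence of requests depends only on its own price function.

## 4. Competitive Analysis

### 4.1. An Upper Bound for Series-Parallel Networks

**Theorem 4.1.** *Consider a series-parallel network with prices in $\mathcal C_d$, in which all commodities go from the source to the sink. Then SEQ and SEQ² have competitive ratio at most*
$$12\,(d+1)(d+2)\,\big(8\sqrt{d+2}\,\big)^d.$$

The topology enters only through the following lemma.

**Lemma 4.2.** *Let $x$ and $x'$ be static flows in a series-parallel network, and let $0\le\delta\le(|x|-|x'|)^+$. Then there is a static flow $y$ of value $\delta$ with $y_a\le(x_a-x'_a)^+$ for all $a$.*

*Proof.* The claim is clear for a single arc. For a series composition, concatenate the flows obtained by induction. For a parallel composition, $(|x|-|x'|)^+$ is at most the sum of the corresponding quantities of the two parts, so $\delta$ can be divided between them. □

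*Proof of Theorem 4.1.* Let $c(x)=\sum_ac_a(x_a)$ and $\Phi(X)=\min\{c(x):|x|=X\}$. If all prices on some path vanish identically, then SEQ has cost zero. Otherwise $\Phi$ is a convex increasing bijection of $\mathbb R_+$. The function $\varphi(X)=\Phi(X)/X$ is nondecreasing, and (1) gives $\varphi(\gamma X)\le\gamma^d\varphi(X)$ for $\gamma\ge1$. Moreover,

$$\mathrm{OPT}\ge\int_0^\infty\Phi(D(t))\,dt=\sum_jw_j\int_{I_j}\varphi(D(t))\,dt.\tag{3}$$

*Classes.* For $k\in\mathbb Z$, define $X_k$ by $\Phi(X_k)=2^{k(d+1)}$, and let $x^k$ be a cheapest static flow of value $X_k$. Put

$$S=2\sqrt{d+2},\qquad s_j=\tau_j+S^{-d}\ell_j,\qquad B_j=\max\{|f^j(s_j)|,\ S\underline D_j\}.$$

We have $D\ge|f^j(s_j)|$ on $[\tau_j,s_j]$ and $D\ge\underline D_j$ on $I_j$. Whichever term attains the maximum, it follows that $\ell_j\varphi(B_j)\le S^d\int_{I_j}\varphi(D)\,dt$.

The *class* $k_j$ of $j$ is the integer $k$ with $X_{k-1}<B_j\le X_k$. Since $\Phi(X_{k_j})\le2^{d+1}\Phi(B_j)$, we obtain

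$$\ell_j\,\varphi(X_{k_j})\le2^{d+1}S^d\int_{I_j}\varphi(D(t))\,dt.\tag{4}$$

Let $k_0$ be the least class that occurs, and let $z^k=\sum_{i=k_0}^kx^i$. Convexity, $c(0)=0$, and (1) give

$$c(z^k)\le\sum_{i=k_0}^k2^{i-k-1}\,c(2^{k+1-i}x^i)\le2^{d+1}\Phi(X_k).\tag{5}$$

*A comparison flow.* Fix a commodity $j$ of class $k$. Apply Lemma 4.2 to $2x^k$ and $f^j(s_j)$. This yields a static flow $y\le2x^k$ of value $X_k$ such that $f_a^j(s_j)\le2x_a^k$ whenever $y_a>0$. For such an arc, we split the window at $s_j$ and use that $f_a^j$ is nonincreasing:

$$\int_{I_j}p_a(f_a^j)\,dt\le\ell_j\,p_a(2x_a^k)+S^{-d}\ell_j\,p_a(Sz_a^k)+\int_{I_j}p_a(f_a)\,\mathbf 1[f_a>Sz_a^k]\,dt.$$

Multiply by $y_a$, use $y_a\le2x_a^k\le2z_a^k$, and sum over the arcs. By (1) and (5), the first two terms contribute at most

$$(d+1)\,\ell_j\big(c(2x^k)+2c(z^k)\big)\le3(d+1)\,2^{d+1}\ell_j\,\Phi(X_k).$$

Lemma 3.1(a) with $u^j=y/X_k$, together with (3) and (4), now gives

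$$C(f)\le3(d+1)\,4^{d+1}S^d\,\mathrm{OPT}+\sum_a\int_0^\infty p_a(f_a(t))\,E_a(t)\,dt,\tag{6}$$

where

$$E_a(t)=\sum_{j:\,t\in I_j}\frac{2w_j\,x_a^{k_j}}{X_{k_j}}\,\mathbf 1\big[f_a(t)>Sz_a^{k_j}\big].$$

*The error term.* A commodity of class $k$ has $\underline D_j\le X_k/S$. By Lemma 2.1, those alive at time $t$ have total demand at most $2X_k/S$. Therefore

$$E_a(t)\le\frac4S\sum_{k\ge k_0:\ z_a^k<f_a(t)/S}x_a^k\le\frac{4f_a(t)}{S^2}=\frac{f_a(t)}{d+2}.$$

By (1), the last term of (6) is at most $\frac{d+1}{d+2}C(f)$. Solving for $C(f)$ proves the theorem. □

### 4.2. A Lower Bound for Parallel Arcs

**Theorem 4.3.** *There is an absolute constant $c_0>0$ such that, for every $d\ge1$, the competitive ratio of SEQ and SEQ² on parallel arcs with prices in $\mathcal C_d$ is at least*
$$\frac{c_0}{d}\Big(\frac de\Big)^{d/2}.$$

By choosing $c_0$ small, we may assume $d\ge50$. All windows start at time 0. Every arc has a price of the form $b+g(z)$, where $b\ge0$ and $g(z)=\gamma z^q$ with $\gamma>0$ and $q\in\{d-1,d\}$. If such an arc has load $f$, we call

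$$\beta=\int_0^\infty g(f(t))\,dt$$

its *toll*. A commodity that outlives the current load pays at least $\beta$ per unit on this arc.

The idea is as follows. A sequence of shrinking windows, each served at marginal cost $\lambda$, leaves a toll of about $d\lambda$. This toll keeps the next, much longer commodities off the arc, although the arc is empty during almost all of their lifetime. They go to smaller arcs and build the next toll there. Tolls grow by a factor of about $d$ per step, so demands may shrink by this factor while SEQ keeps paying the same amount.

For $\lambda,\pi>0$, let $T=\lambda/\pi$ and $N=d(d-1)$. The *phase* $(\lambda,\pi)$ consists of the requests $(t_i,\lambda)$ with $t_i=e^{-i/d}T$, for $i=0,\dots,N$ in this order. Note that $t_N=e^{1-d}T$. On $[0,T)$ we define

$$\psi(t)=\min\{T/t,\ e^{d-1}\}\ge1,\qquad\text{so that}\qquad\int_0^T\psi(t)\,dt=dT.$$

**Lemma 4.4.** *Suppose that before the phase $(\lambda,\pi)$ an arc has toll $\beta$ and a load $f$ that vanishes on $[\theta,\infty)$.*

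*(a) If $b\ge e^{d-1}\pi$, or if $\beta\ge\lambda$ and $\theta\le e^{1-d}T$, then the arc receives nothing in the phase.*

*(b) Let $b\le\pi/d$, $\beta\le2\lambda/d$, and $\theta\le(ed)^{-d}T/d$. Then the load $y$ added in the phase satisfies*
$$\frac\pi2\le g(y(t))\le\pi\psi(t)\quad\text{for }t<T,\qquad\int_0^Tg(y(t))\,dt\ge(d-8)\lambda.$$
*The toll after the phase lies in $[(d-8)\lambda,(d+1)\lambda]$.*

*Proof.* In case (a), inequality (2) holds with $z_a=0$ for every request of the phase.

For (b), let $y_i$ be the total amount received in requests $0,\dots,i$. Then $y=y_i$ on $[t_{i+1},t_i)$, where $t_{N+1}=0$. We claim that

$$\int_0^{t_i}\big(b+g(f(t)+y_i)\big)\,dt=\lambda\qquad(i=0,\dots,N).\tag{7}$$

It suffices to see that the marginal cost before request $i$ is at most $\lambda$. For $i=0$ it is $bT+\beta<\lambda$. For $i>0$ this follows from (7) for $i-1$, because $t_i<t_{i-1}$.

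Equation (7) gives $t_ig(y_i)\le\lambda$, and hence $g(y)\le\pi\psi$. In particular, $\theta g(y_i)\le\theta e^{d-1}\pi\le d^{-q}\cdot2\lambda/d$. Minkowski's inequality in $L^q[0,\theta)$ yields

$$\int_0^\theta g(f+y_i)\,dt\le\Big(\beta^{1/q}+\big(\theta g(y_i)\big)^{1/q}\Big)^q\le\Big(1+\frac1d\Big)^q\,\frac{2\lambda}d\le\frac{6\lambda}d.\tag{8}$$

Since $bt_i\le\lambda/d$, relations (7) and (8) imply $t_ig(y_i)\ge(1-7/d)\lambda$. Thus $g(y_i)\ge\pi/2$. Using $1-e^{-1/d}\ge1/(d+1)$, we also get

$$\int_0^Tg(y)\,dt\ge\Big(1+\frac N{d+1}\Big)\Big(1-\frac7d\Big)\lambda\ge(d-1)\Big(1-\frac7d\Big)\lambda\ge(d-8)\lambda.$$

The new toll is at least this integral. By (8) for $i=N$, it is at most $6\lambda/d+\pi\int_0^T\psi\,dt\le(d+1)\lambda$. □

To start the process, we need two groups of arcs with very different tolls. This is the reason for using two degrees.

**Lemma 4.5.** *There are positive numbers $\lambda_0,\theta_0,b^*,Z$ and a finite sequence of requests with windows in $[0,\theta_0)$, all depending only on $d$, with the following property. An initially empty arc with price $b+\gamma z^q$ and $b\le b^*$ receives at most $Z\gamma^{-1/q}$ in total. Its final toll lies in $[(d-8)\lambda_0,(d+1)\lambda_0]$ if $q=d$, and it is at most $\lambda_0$ if $q=d-1$.*

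*Proof.* Multiplying loads by $\gamma^{1/q}$ reduces the claim to $\gamma=1$. The left side of (2) is continuous in all data and strictly increasing in $z_a$. Hence the amounts received under a fixed finite sequence of requests depend continuously on $b$. It is therefore enough to treat $b=0$ and to obtain toll $d\lambda_0$ for $q=d$ and toll less than $\lambda_0$ for $q=d-1$.

Let $\Lambda=2^d+1$, and issue the requests $(1,1)$, $(2,\Lambda)$, $(1,\Lambda)$. After the second one, the load is $1+u_q$ on $[0,1)$ and $u_q$ on $[1,2)$, where $(1+u_q)^q+u_q^q=\Lambda$. Thus $u_d=1$ and $u_{d-1}>1$. The third request lifts the price on $[0,1)$ to $\Lambda$. The tolls are now $\beta_q=\Lambda+u_q^q$, so $\beta_d<\beta_{d-1}$.

Next issue the requests $(t_i,\beta_{d-1})$ with $t_i=2^{-i}\theta_0$, for $i=0,\dots,J$, where $\theta_0\ge2^{J+1}$. An arc of degree $d-1$ receives nothing. For an arc of degree $d$, let $f$ be its load after the first three requests, and let $y_i$ be the amount received in requests $0,\dots,i$. As in (7),

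$$\int_0^2(f+y_i)^d\,dt+(t_i-2)\,y_i^d=\beta_{d-1}.$$

For fixed $J$ and $\theta_0\to\infty$, this gives $y_i\to0$ and then $t_iy_i^d\to\beta_{d-1}-\beta_d>0$. The final toll is at least $\frac12\sum_{i=0}^Jt_iy_i^d$. Choose first $J$ and then $\theta_0$ so large that the toll exceeds $d\beta_{d-1}$, and let $\lambda_0$ be this toll divided by $d$. □

*Proof of Theorem 4.3.* Let $M=d-8$ and $R=\sqrt{ed}$. For $k\ge-1$, put

$$\lambda_k=M^k\lambda_0,\qquad\pi_k=R^{-dk}\pi_0,\qquad T_k=\lambda_k/\pi_k,\qquad h_k=M^{-k}.$$

Here $0<\pi_0\le\min\{1,b^*\}$ is so small that $T_{-1}\ge\theta_0$. The network has arcs $k=0,\dots,n$ with prices

$$p_k(z)=b_k+\pi_k\Big(\frac z{h_k}\Big)^{q_k},\qquad b_k=e^{d-1}\pi_{k+2},\qquad q_k=\begin{cases}d&k\text{ even},\\ d-1&k\text{ odd}.\end{cases}$$

Note that $b_k\le\pi_k/d\le b^*$. We issue the requests of Lemma 4.5, followed by the phases $(\lambda_r,\pi_r)$ for $r=1,\dots,n$.

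*The flow of SEQ.* We show that the following holds after phase $r$.

1. Every arc $k\ge r$ with $k-r$ even has toll in $[M\lambda_r,(d+1)\lambda_r]$, and its load vanishes on $[T_r,\infty)$.
2. Every arc $k>r$ with $k-r$ odd has toll at most $(d+1)\lambda_{r-1}$, and its load vanishes on $[T_{r-1},\infty)$.

For $r=0$, that is, after the initial requests, this follows from Lemma 4.5. In phase $r\ge1$ there are three kinds of arcs.

- An arc $k\le r-2$ has $b_k\ge e^{d-1}\pi_r$ and receives nothing.
- An arc $k\ge r-1$ with $k-r$ odd has toll at least $M\lambda_{r-1}=\lambda_r$. Since $T_{r-1}\le e^{1-d}T_r$, it also receives nothing.
- An arc $k\ge r$ with $k-r$ even satisfies the assumptions of Lemma 4.4(b) with $\theta=T_{r-2}$. Indeed, $b_k\le\pi_r/d$, its toll is at most $(d+1)\lambda_r/M^2\le2\lambda_r/d$, and $T_{r-2}=(ed)^{-d}T_r/M^2$ with $M^2\ge d$.

Both statements now follow by induction from Lemma 4.4.

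In phase $r$, arc $r$ receives a load $y\ge2^{-1/q_r}h_r\ge\frac34h_r$ on $[0,T_r)$. Its cost function satisfies $c_r(y)\ge y\,g(y)/(d+1)$. So the cost of arc $r$ is at least $\frac34\cdot\frac{d-8}{d+1}\,h_r\lambda_r\ge\lambda_0/2$, and SEQ pays at least $n\lambda_0/2$ in total.

*An offline solution.* Let $\rho=R^{d/(d-1)}/M$ and $\kappa=d/(d-5)$. For $d\ge50$,

$$\rho^2=\frac{ed\,(ed)^{1/(d-1)}}{(d-8)^2}\le\frac5d,\qquad\text{and hence}\qquad\sum_{i\ge0}\rho^{2i}\le\kappa.$$

Let $\psi$ belong to phase $r$. By Lemma 4.4(b), an arc $k$ used in this phase receives a load of at most

$$h_k\big(R^{d(k-r)}\psi\big)^{1/q_k}\le h_r\,\rho^{k-r}\,\psi^{1/(d-1)}.$$

The total demand of phase $r$ alive at a time $t<T_r$ is therefore

$$Y_r(t)\le\kappa h_r\,\psi(t)^{1/(d-1)}\le e\kappa h_r\le h_{r-1}.$$

We route all of phase $r$ on arc $r-1$, and the initial commodities on arc 0. The initial commodities have total demand at most

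$$Z\sum_kh_k\pi_k^{-1/q_k}\le Z\,\pi_0^{-1/(d-1)}\sum_{k\ge0}\rho^k.$$

So the cost of arc 0 is bounded independently of $n$. For $r\ge2$, we use $Y_r\le h_{r-1}$ and $q_{r-1}\ge d-1$ to bound the cost of arc $r-1$ by

$$e\kappa h_r\int_0^{T_r}\Big(b_{r-1}+\frac{\pi_{r-1}}d\Big(\frac\kappa M\Big)^{d-1}\psi(t)\Big)dt=e\kappa\lambda_0\Big(e^{d-1}R^{-d}+R^d\Big(\frac\kappa M\Big)^{d-1}\Big).$$

Now $e^dR^{-d}=R^dd^{-d}=(e/d)^{d/2}$. Also $(\kappa/M)^{d-1}=O(d^{1-d})$, because $d\kappa/M=1+O(1/d)$. Each of these arcs thus costs $O(d)\,(e/d)^{d/2}\lambda_0$, with an absolute implied constant. Letting $n\to\infty$ completes the proof. □

## 5. Unsplittable Routings

We now consider $m$ parallel arcs with the common price function $z^d$, and we write $p=d+1$. This is load balancing on identical machines with time windows. As in [10, Section 4.4], we measure a solution by its $\ell_p$-norm

$$L(f)=\Big(\sum_a\int_0^\infty f_a(t)^p\,dt\Big)^{1/p}=\big(p\,C(f)\big)^{1/p}.$$

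Competitive ratios in this section refer to $L$, while OPT still denotes the optimal value of $C$.

### 5.1. An Upper Bound for Identical Arcs

**Theorem 5.1.** *For every integer $p\ge2$ and any number of identical parallel arcs, the competitive ratio of U-SEQ and U-SEQ² in the $\ell_p$-norm is at most*
$$(2p)^{2/p}(\ln p+6)=\ln p+O(1).$$

*Proof.* Let $S=8p$ and $K=2+\ln S$. Fix a commodity $j$, and shift time so that $I_j=[0,\ell_j)$. Define

$$H_j=\max\Big\{w_j,\ \Big(\frac1{\ell_j}\int_{I_j}\big(D(t)/m\big)^d\,dt\Big)^{1/d}\Big\}\ \ge\ \underline D_j/m.$$

The sum $\sum_a\tilde f_a^j$ is nonincreasing on $I_j$ and at most $D$. Hence

$$\sum_a\tilde f_a^j(\ell_jv^{-d})\le mH_jv\qquad\text{for all }v>1.\tag{9}$$

Call arc $a$ *bad* if $\tilde f_a^j(\ell_jv_a^{-d})>KH_jv_a$ for some $v_a\in(1,S]$, and *good* otherwise. Fix one such $v_a$ for each bad arc, and let $F(v)$ be the sum of those $v_a$ that are at most $v$. Monotonicity of the loads and (9) give $F(v)\le mv/K$. Since $v_a\big(1/S+\int_{v_a}^Sv^{-2}\,dv\big)=1$, the number of bad arcs equals

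$$\frac{F(S)}S+\int_1^S\frac{F(v)}{v^2}\,dv\le\frac mK(1+\ln S)=m-\frac mK.$$

So at least $m/K$ arcs are good.

Let $a$ be good. For $t\ge\ell_jS^{-d}$ we have $\tilde f_a^j(t)+w_j\le(K+1)H_j(\ell_j/t)^{1/d}$. For smaller $t$ there are two cases. If $\tilde f_a^j(t)\le KSH_j$, then $\tilde f_a^j(t)+w_j\le(K+1)SH_j$. Otherwise $f_a(t)>KS\underline D_j/m$, and

$$(\tilde f_a^j(t)+w_j)^d\le(1+1/S)^df_a(t)^d\le2f_a(t)^d.$$

Integrating these bounds gives

$$\int_{I_j}(\tilde f_a^j+w_j)^d\,dt\le(1+d\ln S)(K+1)^d\,\ell_jH_j^d+2\int_{I_j}f_a^d\ \mathbf 1\Big[\underline D_j<\frac{mf_a}{KS}\Big]dt.$$

In Lemma 3.1(b), we bound the minimum by the average over the good arcs. By Lemma 2.1, the last terms then contribute at most

$$\frac{2K}m\sum_a\int_0^\infty f_a^d\cdot\frac{2mf_a}{KS}\,dt=\frac{4p}S\,C(f)=\frac12\,C(f).$$

For the first terms we use

$$\sum_jw_j\ell_jH_j^d\le\sum_j\ell_jw_j^p+\int_0^\infty m\,(D/m)^p\,dt\le2p\,\mathrm{OPT}.$$

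Here each of the two summands is at most $p\,\mathrm{OPT}$, the first by superadditivity and the second by convexity. Since $1+d\ln S\le p(K+1)$, we conclude that $C(f)\le4p^2(K+1)^p\,\mathrm{OPT}$. Finally, $K+1\le\ln p+6$. □

### 5.2. A Lower Bound for Identical Arcs

**Theorem 5.2.** *Let $p$ be a sufficiently large integer. On $\lceil\ln^2p\rceil$ identical parallel arcs, the competitive ratio of U-SEQ and U-SEQ² in the $\ell_p$-norm is at least*
$$\ln p-6\ln\ln p-5.$$
*This holds for every deterministic tie-breaking rule, even if expiring times are nondecreasing in the order of arrival.*

*Proof.* Put

$$m=\lceil\ln^2p\rceil,\quad\Gamma=4p,\quad G=\Gamma^{m+1},\quad R=\Big(\frac p{\ln^6p}\Big)^{1/m},\quad\xi=\Gamma^{(2m+1)/d}-1.$$

Then $\xi=O(\ln^3p/p)$. For large $p$ we therefore have

$$R>1,\qquad\xi\,mR^m\le1,\qquad G\ge dR^m,\qquad G\ge2(m+1)R^m.\tag{10}$$

All windows start at 0, and each contains all earlier ones. The toll of arc $a$ is again $\int_0^\infty f_a^d\,dt$. The *unit cost* of a commodity on an arc is the increase of $C$ that it would cause there, divided by its demand. The algorithm chooses an arc of least unit cost.

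Let $u$ be the unit cost on some arc, and let $\beta$ and $\beta'$ be the tolls of this arc without and with the commodity. The identity $\frac{(z+w)^p-z^p}{pw}=\frac1p\sum_{i=0}^d(z+w)^iz^{d-i}$ gives

$$\beta\le u\le\beta'\le p\,u.\tag{11}$$

We call a state *$(\Lambda,h)$-ready* if

- all windows so far lie in $[0,\theta)$, where $\theta=\Lambda(dh)^{-d}$, and
- the arcs can be numbered $1,\dots,m$ so that arc $i$ has toll in $[\Lambda\Gamma^i,\,p\Lambda\Gamma^i]$.

We begin with $m$ *initial* commodities with window $[0,d^{-d})$ and demands $d\,\Gamma^{i/d}$, for $i=1,\dots,m$. Each goes to an empty arc, so the resulting state is $(1,1)$-ready.

*One cycle.* We show how to pass from a $(\Lambda,h)$-ready state to a $(G\Lambda,h/G)$-ready state. Let

$$\lambda_i=\Lambda\Gamma^i,\qquad h_i=hR^{-i},\qquad T_i=\lambda_ih_i^{-d}.$$

Then $\theta\le T_1\le\dots\le T_m$. In step $i=1,\dots,m$, we release commodities with demand $h_i/m$ and window $[0,T_i)$ until $m$ of them have been put on arc $i$. We call these $m$ commodities *regular*.

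We claim that in step $i$ every commodity is routed at unit cost less than $\lambda_{i+1}$. By (11), the arcs $i+1,\dots,m$ then receive nothing. Inductively, arc $i$ enters step $i$ with the load $f_i$ that it had at the start of the cycle. By (11) and Minkowski's inequality, its unit cost throughout the step is at most

$$\int_0^{T_i}(f_i+h_i)^d\,dt\le\Big((p\lambda_i)^{1/d}+\theta^{1/d}h\Big)^d+T_ih_i^d\le(ep+1)\lambda_i<\lambda_{i+1},$$

where we used $\theta^{1/d}h=\Lambda^{1/d}/d$. This proves the claim. By (11), the tolls stay bounded during the step, so the step ends. After step $m$, every arc has received a commodity in this cycle. Hence all tolls are at most $p\lambda_{m+1}<\lambda_{m+2}$.

The cycle ends with $m$ *closing* commodities with window $[0,T_m)$, one for each $i=2m+1,2m,\dots,m+2$, in this order. The demand is chosen so that the least unit cost is exactly $\lambda_i$. Such a demand exists by continuity. Indeed, the least unit cost tends to infinity with the demand, and it tends to the least toll as the demand tends to 0. The least toll is below $\lambda_i$, because some arc has not yet received a closing commodity.

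By (11), the chosen arc gets a toll in $[\lambda_i,p\lambda_i]$, and so it is not chosen again in this cycle. We have $\lambda_{m+1+i}=G\Lambda\Gamma^i$. Moreover, (10) gives

$$T_m=\Lambda\Gamma^mR^{md}h^{-d}\le G\Lambda\,(dh/G)^{-d}.$$

The new state is therefore $(G\Lambda,h/G)$-ready.

*The demand of a cycle.* Let $U_i$ be the total demand that arc $i$ receives in the cycle. All of it is alive on $[0,T_i)$, and the final toll of the arc is at most $p\lambda_{2m+1}\le\Gamma^{2m+1}\lambda_i$. Thus $T_iU_i^d\le\Gamma^{2m+1}\lambda_i$, which means $U_i\le(1+\xi)h_i$.

The regular commodities account for $h_i$ of this amount. By (10), all other commodities of the cycle have total demand at most $\xi mh\le h_m$. Each closing commodity has demand at most $\xi h\le h_m/m$. In particular, the cycle has total demand at most $(m+1)h$, and each of its commodities has demand at most $h/m$.

*The cost of the algorithm.* We run $n$ cycles. The quantity

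$$W=\sum_{i=1}^mT_ih_i^p=\sum_{i=1}^m\lambda_ih_i$$

is the same in every cycle, since $\Lambda h=1$ throughout. The regular commodities and superadditivity give $L(f)^p\ge nW$.

*An offline solution.* Leave the initial commodities aside. Fix a cycle, and let $T_0$ be the last expiring time of the previous cycle, or 0 for the first cycle. Consider a time $t\in[T_{i-1},T_i)$.

By (10), all later cycles together have demand at most $2(m+1)h/G\le h_m$. The total demand alive at time $t$ is thus at most

$$\frac R{R-1}\,h_i+2h_m\le\Big(3+\frac1{\ln R}\Big)h_i.$$

Every commodity alive at time $t$ has demand at most $h_i/m$.

We apply Graham's list scheduling [8] in the reverse order of arrival: each commodity goes to an arc with least total demand so far. The commodities alive at time $t$ form an initial segment of this order. So each load at time $t$ exceeds the average load by at most one of their demands. It is therefore at most $\varepsilon h_i$, where

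$$\varepsilon=\frac1\alpha+\frac4m,\qquad\alpha=m\ln R=\ln p-6\ln\ln p.$$

This solution has norm at most $\varepsilon\,(mnW)^{1/p}$. Adding the initial commodities increases the norm by at most an amount independent of $n$. Letting $n\to\infty$, we see that the competitive ratio is at least

$$\frac{m^{-1/p}}\varepsilon\ge m^{-1/p}\Big(\alpha-\frac{4\alpha^2}m\Big)\ge m^{-1/p}(\alpha-4)\ge\alpha-5$$

for large $p$. □

**Remark 5.3.** Theorems 4.3 and 5.2 remain true if release times must be distinct. Release the $j$th commodity at time $j\eta$, keep its expiring time, and let $\eta\to0$. In Theorem 4.3, the flows of SEQ converge, since each is the unique minimizer of a function that depends continuously on the data. In Theorem 5.2, pass after each commodity to a subsequence of values of $\eta$ on which the algorithm chooses the same arc. This arc is a greedy choice for $\eta=0$, and the construction works for every such choice. In both cases the instance is finite, so the online and offline costs converge.

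## 6. Conclusions and Open Questions

For the greedy algorithms on parallel arcs, the effect of time windows observed in [10] grows without bound in the degree. For splittable demands, the $(d+1)$st root of the competitive ratio is 1 with equal windows and $\Theta(\sqrt d)$ with arbitrary windows, compared with $d+1$ in general networks. For unsplittable demands on identical arcs, the ratio in the $\ell_p$-norm rises from at most 2 to $(1+o(1))\ln p$.

Three questions remain open. Our bounds place the constant in $\Theta(\sqrt d)$ asymptotically between $e^{-1/2}$ and 8, and we do not know its value. The proof of Theorem 4.3 uses two different degrees to create the first imbalance, and we do not know whether prices $b_a+\gamma_az^d$ of one common degree suffice. Finally, our estimates give nothing new for affine prices, where the bounds $2-\frac12\sqrt3$ and 4 of [10] leave a gap.
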